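\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\lmo}{lmo}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\simplex}{\Delta_K}
\newcommand{\dn}[1]{\|#1\|_*}
\newcommand{\pn}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gF}{\nabla F}
\newcommand{\gap}{\mathrm{gap}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{Optimal Multi-Objective Optimization in Arbitrary Norms:\\
The Trade-off between Stationarity and the Iteration-wise Inner Gap}
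\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chayti, Mirrokni and Jaggi analyze multiple-gradient descent for $K$ objectives
in a norm accessed through a linear minimization oracle. They obtain an ergodic
stationarity rate of $O(\sqrt{L\Delta/T}\,\log K)$. When the inner weighting
problem must also be solved to accuracy $\epsilon$ at each iterate, their
iteration count rises to $\tilde O(K\epsilon^{-13})$ and requires a gradient
bound. Assuming only smoothness and lower-boundedness, we give a single-loop
method with ergodic rate $3\sqrt{L\Delta/T}$, for every $K$ and every norm,
whose inner gap is $\tilde O(T^{-1/6})$ whenever it moves. For the best-iterate
rate the gap can be lowered to $\tilde O(T^{-1/4})$. Stationarity and an
iteration-wise gap of $\epsilon$ together cost
$O(\epsilon^{-4}\operatorname{polylog}K)$ iterations, or
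$\tilde O(K\epsilon^{-2})$ with a cutting-plane update. We also prove a lower
bound for deterministic methods that see the norm only through its oracle.
Given a gradient bound, it determines the whole trade-off between the two
accuracies up to one logarithm, and up to absolute constants when there are many
tasks.
\end{abstract}

\section{Introduction}

A model trained on several losses $f_1,\dots,f_K:\R^d\to\R$ has to reconcile
gradients that disagree. Multiple-gradient descent
\citep{fliege,desideri} does so through the \emph{inner problem}
\begin{equation}\label{eq:inner}
\phi(x):=\min_{w\in\simplex}\dn{\gF(x)w},
\qquad \gF(x)w:=\sum_{i=1}^Kw_i\nabla f_i(x),
\end{equation}
whose value vanishes exactly at Pareto stationary points. Outside Euclidean
geometry this is a nonsmooth convex program, and each subgradient costs a call
to the linear minimization oracle (LMO) of the norm. A single-loop method
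therefore updates the weights and the model together. It is judged by how fast
the residual $\dn{\gF(x_t)w_t}$ decreases, and by the \emph{inner gap}, the
excess of that residual over $\phi(x_t)$.

The closest work is that of \citet{cmj}, who treat both criteria in an arbitrary
norm. For $L$-smooth losses with initial suboptimality $\Delta$, their
Theorem~4.4 brings the average residual to $\epsilon$ in
$O(L\Delta\log^2K/\epsilon^2)$ iterations, without controlling individual gaps.
Their Theorem~5.1 assumes a gradient bound $M$ and keeps each gap below
$\epsilon$ after a burn-in, but needs $\tilde O(L\Delta M^{11}K/\epsilon^{13})$
iterations. We strengthen both theorems with one algorithm and prove a matching
lower bound (Table~\ref{tab:rates}).

\begin{itemize}[leftmargin=1.4em,itemsep=1pt]
\item \textbf{A $K$-free rate with a gap guarantee at each step.}
For any tolerance $\delta\le M$, Theorem~\ref{thm:main} keeps the gap below
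$\delta$ whenever the model moves and gives
\[
\frac1T\sum_{t<T}\dn{\gF(x_t)w_t}
=O\Big(\sqrt{\frac{L\Delta}{T}}+\frac{L\Delta M^2\log K}{\delta^3T}\Big).
\]
The bound $M=\sqrt{2L\Delta}\ln(4K)$ is proved along the trajectory. With
$\delta=\tilde O(T^{-1/6})$ the average residual is at most $3\sqrt{L\Delta/T}$.
\item \textbf{Iteration-wise control at a much lower cost.}
Taking $\delta=\epsilon$ lowers the exponent $13$ to $4$ and replaces the factor
$K$ by $\log K$. If a factor $K$ is accepted, the exponent becomes $2$
(Proposition~\ref{prop:cut}). In both cases, every move from a point that is not
$\delta$-stationary decreases all $K$ losses.
\item \textbf{A matching lower bound.}
Theorem~\ref{thm:lower} shows that both terms of the rate are necessary,
including the factor $\log K$ when $K\ge(M/\delta)^3$. Its proof makes a method
solve a new inner problem at every link of a nonconvex chain, so that warm
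starts save at most a constant factor.
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
& \textbf{Iterations} & \textbf{Burn-in for $\gap_t\le\epsilon$} & \textbf{Bound $M$}\\
\midrule
\citet{cmj}, Thm.~4.4 & $O(L\Delta\log^2K/\epsilon^2)$ & no guarantee & derived\\
Corollary~\ref{cor:rates}(a) & $O(L\Delta/\epsilon^2)$ & (gap $\tilde O(\epsilon^{1/3})$ at every move) & derived\\
\midrule
\citet{cmj}, Thm.~5.1 & $\tilde O(L\Delta M^{11}K/\epsilon^{13})$ & $\tilde O(M^4\log^2K/\epsilon^4)$ & assumed\\
Corollary~\ref{cor:rates}(c) & $O(L\Delta M^2\log K/\epsilon^4)$ & $O(M^2\log K/\epsilon^2)$ & derived\\
Proposition~\ref{prop:cut} & $O(L\Delta K\log(2M/\epsilon)/\epsilon^2)$ & $O(K\log(2M/\epsilon))$ & derived\\
\midrule
Theorem~\ref{thm:lower}, $K\ge(M/\epsilon)^3$ & $\Omega(L\Delta M^2\log K/\epsilon^4)$ & & given\\
Theorem~\ref{thm:lower}, $K\le(M/\epsilon)^2$ & $\Omega(L\Delta K/\epsilon^2)$ & & given\\
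\bottomrule
\end{tabular}
\caption{Cost of $\epsilon$-stationarity in an arbitrary norm. The lower bounds
concern methods whose gap is at most $\epsilon$ at every move.}
\label{tab:rates}
\end{table}

\section{Related work}

\paragraph{Euclidean multiple-gradient methods.}
\citet{zhang} obtain an iteration-wise bound on the distance to the
conflict-avoidant (CA) direction in $O(\epsilon^{-11})$ single-loop iterations,
under a smoothness condition weaker than ours. \citet{huang} switch between an
exact inner solve and a fixed scalarization, and prove a per-iterate bound for
two objectives. \citet{zhuo} use variance reduction for stochastic stationarity.
A count of $O(L\Delta/\epsilon^2)$ gradient evaluations is classical for a fixed
weighting, which does not control the gap, and for exact multiple-gradient
descent, which does not count the work spent on \eqref{eq:inner}. Our subject is
the cost of meeting both requirements when that work is counted.

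\paragraph{Tools for the upper bound.}
Averaging multiplicative weights against best responses is due to
\citet{freund}, and accuracy certificates for cutting-plane methods to
\citet{nor}. Tilting a conflict-avoidant direction toward the gradient of a
reference loss is the idea behind CAGrad \citep{cagrad} and SDMGrad
\citep{sdmgrad}. Our reference loss plays the role of the smooth maximum of
\citet{lin}, with the exponential replaced by $\cosh\sqrt{\,\cdot\,}$.

\paragraph{Lower bounds.}
\citet{sampaio} transfers single-objective lower bounds to Pareto stationarity.
For a single game, \citet{klein} prove a bound of order $\log K/\delta^2$
against Dantzig--Wolfe methods. We use the resisting oracle of \citet{ny}, the
chain of \citet{carmon}, and a smooth progress indicator in the spirit of
\citet{arjevani}. That sign polytopes with few vertices contain large cubes is
also known \citep{gh}. The new step is a norm and a family of tasks for which
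the outer and inner costs multiply.

\paragraph{The two closest methods.}
MOON \citep{moon} proves an $O(T^{-1/2})$ rate in the spectral norm, assuming
bounded gradients and losses. \citet{cmj} extend the LMO viewpoint of
\citet{pethick} to several objectives in any norm. The setting, the inner gap
and the entropic update in our tracker are taken from their paper. Their analysis
follows the minimizer of a regularized inner problem. We follow a primal--dual
certificate instead, whose quality is Lipschitz in $x$, and we slow the model
down only when that certificate may be needed.

\section{Setup}\label{sec:setup}

\paragraph{Norms and the oracle.}
Let $\pn\cdot$ be a norm on $\R^d$ with dual $\dn\cdot$. We absorb the oracle
radius into the step size, so that $\lmo(g)\in\argmin_{\pn v\le1}\ip gv$ is an
arbitrary selection and
\begin{equation}\label{eq:lmo}
\pn{\lmo(g)}\le1,\qquad \ip g{\lmo(g)}=-\dn g .
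\end{equation}
One call thus also evaluates $\dn g$.

\paragraph{Stationarity and tracking.}
Let $K\ge2$, let $\simplex$ be the probability simplex with center $u_K$, and
let $A_t:=\gF(x_t)$ have columns $\nabla f_i(x_t)$. A point is
\emph{$\epsilon$-stationary} if $\phi(x)\le\epsilon$. We write
\[
\psi_t:=\dn{A_tw_t},\qquad \gap_t:=\psi_t-\phi(x_t).
\]

\begin{definition}[Tracking method]\label{def:track}
In iteration $t$, a \emph{method} receives the values and gradients of all tasks
at $x_t$, makes at most three oracle calls at vectors of its choice, and outputs
$w_t\in\simplex$ and $x_{t+1}\in\R^d$. It has no other access to the tasks or the
norm. It is \emph{$\delta$-tracking} on a class of instances if, on each of
them, $\gap_t\le\delta$ whenever $x_{t+1}\ne x_t$.
\end{definition}

A method may stay in place to make more calls, so the definition includes
double-loop methods. We tie the requirement to movement because a guarantee
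that starts only after a burn-in could be met by minimizing a fixed
scalarization and then halting.

\paragraph{Assumptions.}
\begin{assumption}[Smoothness]\label{as:smooth}
For some $L>0$ and all $i,x,y$, $\dn{\nabla f_i(x)-\nabla f_i(y)}\le L\pn{x-y}$.
\end{assumption}
\begin{assumption}[Lower bound]\label{as:lb}
For some $\Delta>0$ and all $i$, $f_i(x_0)-f_i^\star\le\Delta$, where
$f_i^\star:=\inf f_i$.
\end{assumption}
By default $M$ denotes $M_0:=\sqrt{2L\Delta}\ln(4K)$. If a smaller positive bound
on $\max_i\dn{\nabla f_i(x_t)}$ is known, it may be used instead.

\section{Anchored entropic LMO-MGDA}\label{sec:alg}

\begin{algorithm}[t]
\caption{Anchored entropic LMO-MGDA, with $V(r):=\cosh\sqrt r$}
\label{alg:main}
\begin{algorithmic}[1]
\Require $x_0$; $L,\Delta,M$; tolerance $\delta>0$
\State $n\gets\lceil512M^2\ln K/\delta^2\rceil$;\quad
  $\eta\gets\sqrt{2\ln K/n}\,/M$;\quad $\gamma\gets\delta/(64Ln)$;\quad
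  $r_0\gets\mathbf 1$;\quad $\pi_0\gets u_K$
\For{$t=0,1,2,\dots$}
  \If{$t\in\{n,2n,\dots\}$}
    \State $(\bar\pi,\bar D)\gets\frac1n\sum_{s=t-n}^{t-1}(\pi_s,D_s)$;\quad $\pi_t\gets u_K$
      \Comment{publish and restart}
  \EndIf
  \State $D_t\gets\lmo(A_t\pi_t)$;\quad
    $\pi_{t+1,i}\propto\pi_{t,i}\exp(\eta\ip{\nabla f_i(x_t)}{D_t})$
    \Comment{tracker}
  \State $q_{t,i}\gets2V'(r_{t,i})/K$;\quad $p_t\gets q_t/\|q_t\|_1$;\quad
    $a_t\gets\dn{A_tp_t}$;\quad $h_t\gets\|q_t\|_1a_t$
    \Comment{anchor}
  \If{$t<n$ or $a_t\le\delta$}
    \State $w_t\gets p_t$;\quad $U_t\gets\lmo(A_tp_t)$ \Comment{branch (A)}
  \ElsIf{$c_t:=-\max_i\ip{\nabla f_i(x_t)}{\bar D}\ge\delta/8$}
    \State $w_t\gets\bar\pi$;\quad $U_t\gets\bar D$ \Comment{branch (B)}
  \Else
    \State $w_t\gets\bar\pi+\frac{3\delta}{4a_t}(p_t-\bar\pi)$;\quad
      $U_t\gets\lmo(A_tw_t)$ \Comment{branch (C)}
  \EndIf
  \State $\gamma_t\gets\begin{cases}
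     h_t/(2L)&\text{if }h_t\le\delta/4\quad\text{(fast step)}\\
     \gamma&\text{if }h_t>\delta/4,\ t\ge n\quad\text{(slow step)}\\
     0&\text{if }h_t>\delta/4,\ t<n\quad\text{(idle step)}\end{cases}$
  \State $x_{t+1}\gets x_t+\gamma_tU_t$;\quad
    $r_{t+1,i}\gets r_{t,i}+\big(\gamma_t\ip{\nabla f_i(x_t)}{U_t}+\frac12L\gamma_t^2\big)/\Delta$
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} keeps two weight vectors. The \emph{tracker} $\pi_t$
runs exponentiated gradient in blocks of $n$ iterations and publishes its
averages at the end of each block. The \emph{anchor} $p_t$ favors tasks with a
large value of $r_{t,i}$, a running upper bound on $(f_i(x_t)-f_i^\star)/\Delta$.
The anchor is used when its residual is at most $\delta$, since its gap is then
at most $\delta$ too. Otherwise the published pair supplies either a common
descent direction, or a small blend that can be tilted toward the anchor.

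An iteration evaluates $K$ gradients and makes at most three oracle calls.
Function values are not used. Besides $x_t$, two vectors of dimension $d$
persist between iterations: $\bar D$ and the running sum of the $D_s$.

\subsection{Deterministic analysis}

The analysis rests on three lemmas; all proofs are in Appendix~\ref{app:det}.
Progress is measured by $\Psi_t:=\frac1K\sum_iV(r_{t,i})$, and we maintain the
invariant
\begin{equation}\label{eq:inv}
f_i(x_t)-f_i^\star\le\Delta\,r_{t,i}\quad\text{for all }i,
\qquad \Psi_t\le\cosh1 .
\end{equation}

\begin{lemma}[Anchor potential]\label{lem:anchor}
Let Assumptions~\ref{as:smooth}--\ref{as:lb} hold, and let \eqref{eq:inv} hold at
time $t$. Then $\max_i\dn{\nabla f_i(x_t)}\le M_0$ and
$a_t\le h_t\le\sqrt{8L\Delta}$. Put $\beta_t:=-\ip{A_tq_t}{U_t}$. If
$\pn{U_t}\le1$ and $0\le\gamma_t\le\beta_t/(2L)$, then \eqref{eq:inv} holds at
time $t+1$, and
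\[
\Psi_{t+1}\le\Psi_t-\frac{\gamma_t\beta_t}{4\Delta},
\qquad |h_{t+1}-h_t|\le2L\gamma_t .
\]
\end{lemma}

The function $V$ grows fast enough that a bound on the average $\Psi_t$ bounds
every gradient up to a factor $\log K$. It also solves $4rV''+2V'=V$, which
keeps $K$ out of the curvature of the potential.

\begin{lemma}[Block certificate]\label{lem:block}
Run one block of the tracker on matrices $B_1,\dots,B_n$ whose columns have dual
norm at most $M$. If a matrix $A$ satisfies $\dn{(B_s-A)e_i}\le\xi$ for all
$s,i$, then the published pair has $\bar\pi\in\simplex$, $\pn{\bar D}\le1$ and
\[
\dn{A\bar\pi}+\max_i\ip{Ae_i}{\bar D}\le\delta/16+2\xi .
\]
\end{lemma}

\begin{lemma}[Tilting]\label{lem:tilt}
Let $\bar\pi,p\in\simplex$ satisfy $\dn{A\bar\pi}\le\delta/4$ and
$a:=\dn{Ap}>\delta$. Put $w:=\bar\pi+\frac{3\delta}{4a}(p-\bar\pi)$. Then
$\delta/2\le\dn{Aw}\le\delta$ and $-\ip{Ap}{\lmo(Aw)}\ge\dn{Aw}/2$.
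\end{lemma}

\begin{theorem}[Stationarity with an iteration-wise inner gap]\label{thm:main}
Under Assumptions~\ref{as:smooth}--\ref{as:lb}, for every norm, every oracle
selection and every $\delta>0$, Algorithm~\ref{alg:main} satisfies the following.
\begin{enumerate}[leftmargin=2.2em,itemsep=1pt]
\item[(i)] \textbf{Tracking.} $\gap_t\le\delta$ for every $t\ge n$, and for
every $t$ with $x_{t+1}\ne x_t$.
\item[(ii)] \textbf{Ergodic rate.} For every $T\ge1$,
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\dn{\gF(x_t)w_t}
\le\sqrt{\frac{9L\Delta}{2T}}+\frac{320\,L\Delta\,n}{\delta T}.
\end{equation}
\item[(iii)] \textbf{Number of large residuals.} For every $\epsilon>0$,
\[
\#\{t\ge0:\psi_t>\epsilon\}\le\frac{9L\Delta}{2\epsilon^2}+\frac{1280\,L\Delta\,n}{\delta^2}.
\]
\item[(iv)] \textbf{Common descent.} If $t\ge n$ and $\phi(x_t)>\delta$, then
$f_i(x_{t+1})\le f_i(x_t)-\gamma(\phi(x_t)-\delta/4)$ for every $i$.
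\end{enumerate}
\end{theorem}

Fast steps can make the published pair stale. However, a fast step ends with
$h_{t+1}\le\delta/2$, and the pair is read only at times $s$ with $h_s>\delta$.
By Lemma~\ref{lem:anchor}, slow steps need more than two blocks to bridge this
difference, and by then the tracker has recovered. This is why the two costs in
\eqref{eq:main} add instead of multiplying.

\begin{corollary}[Choices of tolerance]\label{cor:rates}
Let Assumptions~\ref{as:smooth}--\ref{as:lb} hold and let $T\ge1$.
\begin{enumerate}[leftmargin=2.2em,itemsep=1pt]
\item[(a)] With $\delta=200\sqrt{L\Delta}\,\ln(4K)\,T^{-1/6}$, we have
$\frac1T\sum_{t<T}\psi_t\le3\sqrt{L\Delta/T}$.
\item[(b)] With $\delta=200\sqrt{L\Delta}\,(\ln^3(4K)/T)^{1/4}$, we have
$\min_{t<T}\psi_t\le3\sqrt{L\Delta/T}$.
\item[(c)] With $\delta=\epsilon\le M$, the gap is at most $\epsilon$ from
iteration $O(M^2\ln K/\epsilon^2)$ on, and the average residual is at most
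$\epsilon/2$ after $O(L\Delta M^2\ln K/\epsilon^4)$ iterations.
\end{enumerate}
\end{corollary}

With the derived gradient bound of \citet{cmj}, the right-hand side of their
Theorem~4.4 exceeds $3.9\sqrt{L\Delta/T}$ already at $K=2$ and grows like
$\log K$. Part (a) is therefore smaller for every $K$ and $T$. In the Euclidean
norm the squared CA distance is at most $2M\gap_t$ \citep[Corollary~4.6]{cmj}.
Taking $\delta=\epsilon^2/(2M)$ in \eqref{eq:main} then gives iteration-wise CA
distance and ergodic stationarity $\epsilon$ in $O(L\Delta M^5\ln K/\epsilon^7)$
iterations, where their exponent is $19$.

When there are few tasks, another tracker needs fewer oracle calls.

\begin{proposition}[Cutting-plane tracker]\label{prop:cut}
Let $\delta\le M$. Replace the tracker by the center-of-gravity method, applied
to the first gradient matrix of each block, and set
$n=\lceil3K\ln(32M/\delta)\rceil$. Then Lemma~\ref{lem:block} and
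Theorem~\ref{thm:main} hold with this $n$.
\end{proposition}

We write $\overline n(\delta):=\min\{M^2\ln K/\delta^2,\ K\ln(32M/\delta)\}$ for
the order of the shorter block length.

\subsection{Smaller tolerances and noisy gradients}

If $\delta<\epsilon$, it is cheaper to wait for a certificate and then take a
long step. This is inexact steepest descent in the sense of \citet{fliege}. We
record the routine bound because it completes the comparison in
Section~\ref{sec:lower}. It also tolerates noise. Suppose that independent
unbiased samples of $\gF(x)$ are available, each column having Euclidean variance
at most $\sigma^2$, and let $\zeta:=\max_{g\ne0}\dn g/\|g\|_2$.

\begin{proposition}[Waiting for the certificate]\label{prop:wait}
Let Assumptions~\ref{as:smooth}--\ref{as:lb} hold. Let $M$ be $\sqrt{2L\Delta}$
or a smaller global gradient bound, and let $\delta\le\epsilon\le M$. Some
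$\delta$-tracking method reaches residual $\epsilon$ after visiting at most
$Q:=\lfloor16L\Delta/\epsilon^2\rfloor+1$ points, with $O(\overline n(\delta))$
oracle calls at each. With noisy gradients the same conclusions hold with
probability at least $1-\alpha$, using
$O\big((1+\zeta^2\sigma^2/\delta^2)\ln(KQ/\alpha)\big)$ samples at each point.
\end{proposition}

\section{A matching lower bound}\label{sec:lower}

Let $\mathcal F(K,L,\Delta,M)$ consist of all instances, in any dimension and
with any norm and oracle selection, that satisfy
Assumptions~\ref{as:smooth}--\ref{as:lb} at $x_0=0$ and have
$\dn{\nabla f_i}\le M$ everywhere. Put
\[
\underline n(\delta):=\min\Big\{K,\frac{M^2}{\delta^2}\Big\}\,
\ln\Big(2+\frac{K\delta^2}{M^2}\Big).
\]

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c\in(0,\frac12]$ with the following property. Let
$K\ge2$, $M^2\le2L\Delta$ and $0<\epsilon,\delta\le cM$. For every deterministic
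method that is $\delta$-tracking on $\mathcal F(K,L,\Delta,M)$, some instance in
this class has $\phi(x_t)>\epsilon$ for all
\[
t<c\,\Big(\frac{L\Delta}{\epsilon^2}
+\frac{L\Delta\,\underline n(\delta)}{\max\{\epsilon,\delta\}^2}\Big).
\]
\end{theorem}

The hard objectives contain a chain whose directions must be found one at a
time. The norm holds a separate string of $\Omega(\underline n(\delta))$ hidden
signs for each link, and an oracle call discloses at most one sign. At any point
that discloses the next direction, a gap of $\delta$ requires the whole string of
the current link. Appendix~\ref{app:lower} gives the construction.

\begin{corollary}[Optimal trade-off]\label{cor:tight}
Under the conditions of Theorem~\ref{thm:lower}, suppose $K\ge(M/\delta)^3$. The
optimal worst-case number of iterations in which a deterministic
$\delta$-tracking method reaches an $\epsilon$-stationary point is
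\[
\Theta\Big(\frac{L\Delta}{\epsilon^2}
+\frac{L\Delta M^2\ln K}{\delta^2\max\{\epsilon,\delta\}^2}\Big).
\]
For $T\ge L\Delta\,\underline n(\delta)/\delta^2$, the bound \eqref{eq:main} is
also optimal up to an absolute constant. For arbitrary $K$, the upper bounds with
the shorter block length are optimal up to a factor $O(\ln(M/\delta))$.
\end{corollary}

In particular, the exponents $1/6$, $1/4$ and $4$ in Corollary~\ref{cor:rates}
cannot be improved by a deterministic method whose dependence on $K$ is
polylogarithmic.

\section{Conclusion}

In any norm, a single-loop method can attain the $K$-free rate
$O(\sqrt{L\Delta/T})$ while its inner gap is small at every move, with no
assumed gradient bound. The extra cost of a prescribed gap is additive, and we
have determined its order.

Some questions remain. The lower bound concerns deterministic methods and a
high-dimensional norm known only through its oracle, so faster methods may exist
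for the spectral or sign geometry. A logarithmic factor separates the bounds for
small $K$, and using $M_0$ in place of a given gradient bound costs a further
$\log^2K$ in the tracking term. We assume an exact oracle, and do not count the
arithmetic needed for centroids in Proposition~\ref{prop:cut}.
Proposition~\ref{prop:wait} stores per-task estimates, so it does not replace the
one-buffer stochastic theorem of \citet{cmj}.

\begin{thebibliography}{99}\small
\bibitem[Arjevani et~al.(2023)]{arjevani} Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, N.~Srebro, B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 199, 2023.
\bibitem[Bubeck(2015)]{bubeck} S.~Bubeck. Convex optimization: algorithms and complexity. \emph{Found. Trends Mach. Learn.}, 8, 2015.
\bibitem[Carmon et~al.(2020)]{carmon} Y.~Carmon, J.~Duchi, O.~Hinder, A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184, 2020.
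\bibitem[Chayti et~al.(2026)]{cmj} E.~M. Chayti, A.~Mirrokni, M.~Jaggi. Geometry-aware multi-objective optimization: norm-constrained oracles with entropic weight updates. arXiv:2610.13773, 2026.
\bibitem[D\'esid\'eri(2012)]{desideri} J.-A. D\'esid\'eri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. \emph{C. R. Math.}, 350, 2012.
\bibitem[Fliege and Svaiter(2000)]{fliege} J.~Fliege, B.~Svaiter. Steepest descent methods for multicriteria optimization. \emph{Math. Methods Oper. Res.}, 51, 2000.
\bibitem[Freund and Schapire(1999)]{freund} Y.~Freund, R.~Schapire. Adaptive game playing using multiplicative weights. \emph{Games Econ. Behav.}, 29, 1999.
\bibitem[Giannopoulos and Hartzoulaki(2002)]{gh} A.~Giannopoulos, M.~Hartzoulaki. Random spaces generated by vertices of the cube. \emph{Discrete Comput. Geom.}, 28, 2002.
\bibitem[Huang and Chen(2026)]{huang} C.~Huang, L.~Chen. Regularity-aware stochastic MGDA with adaptive per-iterate conflict-avoidant update. arXiv:2607.15412, 2026.
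\bibitem[Klein and Young(2015)]{klein} P.~Klein, N.~Young. On the number of iterations for Dantzig--Wolfe optimization and packing-covering approximation algorithms. \emph{SIAM J. Comput.}, 44, 2015.
\bibitem[Ledoux and Talagrand(1991)]{lt} M.~Ledoux, M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[Lin et~al.(2024)]{lin} X.~Lin, X.~Zhang, Z.~Yang, F.~Liu, Z.~Wang, Q.~Zhang. Smooth Tchebycheff scalarization for multi-objective optimization. \emph{ICML}, 2024.
\bibitem[Liu et~al.(2021)]{cagrad} B.~Liu, X.~Liu, X.~Jin, P.~Stone, Q.~Liu. Conflict-averse gradient descent for multi-task learning. \emph{NeurIPS}, 2021.
\bibitem[Nemirovski et~al.(2010)]{nor} A.~Nemirovski, S.~Onn, U.~Rothblum. Accuracy certificates for computational problems with convex structure. \emph{Math. Oper. Res.}, 35, 2010.
\bibitem[Nemirovski and Yudin(1983)]{ny} A.~Nemirovski, D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
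\bibitem[Pethick et~al.(2025)]{pethick} T.~Pethick, W.~Xie, K.~Antonakopoulos, Z.~Zhu, A.~Silveti-Falls, V.~Cevher. Training deep learning models with norm-constrained LMOs. \emph{ICML}, 2025.
\bibitem[Sampaio(2025)]{sampaio} P.~Sampaio. Complexity bounds for smooth multiobjective optimization. arXiv:2509.13550, 2025.
\bibitem[Szarek(1976)]{szarek} S.~Szarek. On the best constants in the Khinchin inequality. \emph{Studia Math.}, 58, 1976.
\bibitem[Xiao et~al.(2023)]{sdmgrad} P.~Xiao, H.~Ban, K.~Ji. Direction-oriented multi-objective learning: simple and provable stochastic algorithms. \emph{NeurIPS}, 2023.
\bibitem[Zhang et~al.(2025)]{zhang} Q.~Zhang, P.~Xiao, S.~Zou, K.~Ji. MGDA converges under generalized smoothness, provably. \emph{ICLR}, 2025.
\bibitem[Zhou et~al.(2026)]{moon} S.~Zhou, K.~Lyu, L.~Zhang, R.~Wang, Y.~Sun. MOON: multi-objective orthonormalized updates for multitask learning. arXiv:2608.11749, 2026.
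\bibitem[Zhuo et~al.(2026)]{zhuo} F.~Zhuo, Y.~Yang, Y.~Zhou. ClipVR-MGDA: optimal stochastic algorithm for generalized-smooth multi-objective optimization. arXiv:2612.12134, 2026.
\end{thebibliography}

\appendix
\section{Preliminaries for the proofs}\label{app:prelim}

Assumptions~\ref{as:smooth}--\ref{as:lb} imply the standard inequalities
\citep[Lemmas~A.1--A.2]{cmj}
\begin{equation}\label{eq:basic}
f_i(y)\le f_i(x)+\ip{\nabla f_i(x)}{y-x}+\tfrac L2\pn{y-x}^2,
\qquad \dn{\nabla f_i(x)}^2\le2L(f_i(x)-f_i^\star).
\end{equation}
If $\pn D\le1$ and $w\in\simplex$, then
$\dn{\gF(x)w}\ge-\ip{\gF(x)w}D\ge-\max_i\ip{\nabla f_i(x)}D$. Hence
\begin{equation}\label{eq:weak}
-\max_i\ip{\nabla f_i(x)}D\le\phi(x).
\end{equation}
Finally, the series $V(r)=\sum_{k\ge0}r^k/(2k)!$ shows that, for $r\ge0$,
\begin{equation}\label{eq:V}
V\ge1,\qquad 2V'(r)=\frac{\sinh\sqrt r}{\sqrt r}\ge1,\qquad V''\ge0,\qquad
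4rV''+2V'=V .
\end{equation}

\section{Proofs for the upper bounds}\label{app:det}

\begin{proof}[Proof of Lemma~\ref{lem:anchor}]
By \eqref{eq:inv} and \eqref{eq:basic}, $r_{t,i}\ge0$ and
$\dn{\nabla f_i(x_t)}\le\sqrt{2L\Delta r_{t,i}}$. Since
$e^{\sqrt{r_{t,i}}}\le2K\Psi_t\le4K$, this is at most $M_0$. By \eqref{eq:V},
$\|q_t\|_1\ge1$, so
\[
a_t\le h_t=\dn{A_tq_t}\le\frac{\sqrt{2L\Delta}}K\sum_i\sinh\sqrt{r_{t,i}}
\le\sqrt{2L\Delta}\,\Psi_t\le\sqrt{8L\Delta}.
\]

\emph{Interpolation.} For $s\in[0,\gamma_t]$ put
\[
x(s):=x_t+sU_t,\qquad
r_i(s):=r_{t,i}+\frac{s\ip{\nabla f_i(x_t)}{U_t}+Ls^2/2}{\Delta},\qquad
\Psi(s):=\frac1K\sum_iV(r_i(s)).
\]
By \eqref{eq:basic}, $0\le f_i(x(s))-f_i^\star\le\Delta r_i(s)$. At
$s=\gamma_t$ this is the first part of \eqref{eq:inv} at time $t+1$. Because
$r_i''=L/\Delta$, the quantity $(r_i')^2-2Lr_i/\Delta$ is constant in $s$, and it
is nonpositive at $s=0$. Thus
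\begin{equation}\label{eq:self}
\dn{\nabla f_i(x(s))}\le\sqrt{2L\Delta\,r_i(s)},\qquad
|r_i'(s)|\le\sqrt{2L\,r_i(s)/\Delta}.
\end{equation}

\emph{Descent.} We have $\Psi'(0)=-\beta_t/(2\Delta)$, and by \eqref{eq:V} and
\eqref{eq:self},
\[
\Psi''=\frac1K\sum_i\Big(V''(r_i)(r_i')^2+V'(r_i)\frac L\Delta\Big)
\le\frac L{\Delta K}\sum_i\big(2r_iV''(r_i)+V'(r_i)\big)=\frac L{2\Delta}\Psi .
\]
If $\Psi\le2$ on $[0,s]$, Taylor's formula and $Ls\le\beta_t/2$ give
\[
\Psi(s)\le\Psi_t-\frac{s\beta_t}{2\Delta}+\frac{Ls^2}{2\Delta}
\le\Psi_t-\frac{s\beta_t}{4\Delta}\le\cosh1<2 .
\]
So $\Psi$ has no first time at which it reaches $2$, and the display holds on
all of $[0,\gamma_t]$. This proves the descent inequality and the rest of
\eqref{eq:inv}.

\emph{Change in $h$.} The map
$W(s):=\frac2K\sum_iV'(r_i(s))\nabla f_i(x(s))$ is Lipschitz and runs from
$A_tq_t$ to $A_{t+1}q_{t+1}$. For almost every $s$, \eqref{eq:self} and
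Assumption~\ref{as:smooth} give
\[
\dn{W'(s)}\le\frac2K\sum_i\big(2Lr_iV''(r_i)+LV'(r_i)\big)=L\Psi(s)\le2L .
\]
Integrating yields $|h_{t+1}-h_t|\le2L\gamma_t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
The first two claims follow by convexity. Put $g_s:=B_s^\top D_s\in[-M,M]^K$, so
that $\ip{\pi_s}{g_s}=-\dn{B_s\pi_s}$. For each $i$, Hoeffding's lemma gives
\[
\eta\sum_sg_{s,i}-\ln K
\le\ln\frac1K\sum_je^{\eta\sum_sg_{s,j}}
=\sum_s\ln\sum_j\pi_{s,j}e^{\eta g_{s,j}}
\le-\eta\sum_s\dn{B_s\pi_s}+\frac{n\eta^2M^2}2 .
\]
Therefore
$\frac1n\sum_s(\dn{B_s\pi_s}+g_{s,i})\le M\sqrt{2\ln K/n}\le\delta/16$. It
remains to use $\dn{A\bar\pi}\le\frac1n\sum_s\dn{B_s\pi_s}+\xi$ and
$\ip{Ae_i}{\bar D}\le\frac1n\sum_sg_{s,i}+\xi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
Let $\lambda:=3\delta/(4a)\in(0,1)$ and $U:=\lmo(Aw)$. In
$Aw=\lambda Ap+(1-\lambda)A\bar\pi$, the first summand has norm $3\delta/4$ and
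the second has norm at most $\delta/4$. This gives the bounds on $\dn{Aw}$. By
\eqref{eq:lmo}, $-\lambda\ip{Ap}U\ge\dn{Aw}-\delta/4\ge\dn{Aw}/2$, and
$\lambda<1$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show by induction that all hypotheses of Lemma~\ref{lem:anchor} hold at every
time. The invariant holds at $t=0$, and $\pn{U_t}\le1$ in every branch. Suppose
the hypotheses hold before time $t$. Then \eqref{eq:inv} holds up to time $t$,
and all gradients seen so far have dual norm at most $M$. We must check that
$\gamma_t\le\beta_t/(2L)$.

\emph{Step 1: the published pair is accurate when it is read.}
Let $t\ge n$ and $a_t>\delta$. The published block began at a time $s_0>t-2n$.
Suppose that some step in $\{s_0,\dots,t-1\}$ was fast, and let $s$ be the last
one. Lemma~\ref{lem:anchor} gives $h_{s+1}\le2h_s\le\delta/2$, and then
\[
a_t\le h_t\le\delta/2+2L\gamma\cdot2n=\delta/2+\delta/16,
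\]
a contradiction. Hence $\pn{x_s-x_t}\le2n\gamma=\delta/(32L)$ for
$s_0\le s\le t$. Lemma~\ref{lem:block} with $A=A_t$ and $\xi=\delta/32$ gives
\begin{equation}\label{eq:cert}
\dn{A_t\bar\pi}\le c_t+\delta/8 .
\end{equation}

\emph{Step 2: the three branches.} Recall that $\|q_t\|_1\ge1$.
\begin{itemize}[leftmargin=2.2em,itemsep=1pt]
\item[(A)] Here $\beta_t=h_t\ge a_t=\psi_t$. Unless the step is idle,
$a_t\le\delta$, so $\gap_t\le\delta$.
\item[(B)] By \eqref{eq:weak} and \eqref{eq:cert}, $\gap_t\le\delta/8$. Also
$\beta_t\ge c_t\ge\delta/8$ and $\psi_t\le c_t+\delta/8\le2c_t$.
\item[(C)] By \eqref{eq:cert}, $\dn{A_t\bar\pi}\le\delta/4$.
Lemma~\ref{lem:tilt} gives $\gap_t\le\psi_t\le\delta$ and
$\beta_t\ge\psi_t/2\ge\delta/4$.
\end{itemize}
Fast and idle steps occur only in branch (A), and have $\gamma_t=\beta_t/(2L)$
and $\gamma_t=0$ respectively. A slow step in any branch satisfies
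\begin{equation}\label{eq:slow}
\beta_t\ge\max\{\delta/8,\ \psi_t/2\},
\end{equation}
so $\gamma\le\delta/(16L)\le\beta_t/(2L)$. This closes the induction. Every step
that is not idle has gap at most $\delta$, which proves (i).

\emph{Step 3: summation.} Since $\Psi_t\ge1$, Lemma~\ref{lem:anchor} gives
$\sum_t\gamma_t\beta_t\le4\Delta(\cosh1-1)\le9\Delta/4$. Consequently
\[
\sum_{t\text{ fast}}\psi_t^2\le\frac{9L\Delta}2,
\qquad
\sum_{t\text{ slow}}\beta_t\le\frac{9\Delta}{4\gamma}=\frac{144L\Delta n}\delta .
\]
By Cauchy--Schwarz, the fast steps before time $T$ have total residual at most
$\sqrt{9L\Delta T/2}$. At most $9L\Delta/(2\epsilon^2)$ fast steps have
$\psi_t>\epsilon$. By \eqref{eq:slow}, there are at most $1152L\Delta n/\delta^2$
slow steps, with total residual at most $288L\Delta n/\delta$.

An idle step has $\delta/4<h_t\le\sqrt{8L\Delta}$. This implies
$\psi_t\le4h_t^2/\delta\le32L\Delta/\delta$ and $1\le128L\Delta/\delta^2$. There
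are at most $n$ idle steps, so they contribute at most $32L\Delta n/\delta$ to
the total residual and $128L\Delta n/\delta^2$ to the count. Adding the three
contributions proves (ii) and (iii).

\emph{Step 4: common descent.} Let $t\ge n$ and $\phi(x_t)>\delta$. Then
$h_t\ge a_t>\delta$, and \eqref{eq:cert} gives $c_t\ge\phi(x_t)-\delta/8$. The
step is therefore slow and in branch (B). By \eqref{eq:basic}, each loss falls by
at least $\gamma(c_t-L\gamma/2)\ge\gamma(\phi(x_t)-\delta/4)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Since $M\le M_0$, we have $n\le1+1024L\Delta\ln^3(4K)/\delta^2$. In (a), the
second term of \eqref{eq:main} is at most
\[
\Big(\frac{320}{200\ln8}+\frac{320\cdot1024}{200^3}\Big)\sqrt{L\Delta/T}
\le0.82\sqrt{L\Delta/T},
\]
and $\sqrt{9/2}+0.82<3$. In (b), apply Theorem~\ref{thm:main}(iii) with
$\epsilon=3\sqrt{L\Delta/T}$. The count is at most
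$T(1/2+1280/200^2+1280\cdot1024/200^4)<T$. In (c), substitute
$n=O(M^2\ln K/\epsilon^2)$ into (i) and (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cut}]
Let $B:=B_1$ and $P_1:=\simplex$. At step $s$, let $\pi_s$ be the centroid of
$P_s$ and set
\[
D_s:=\lmo(B\pi_s),\qquad \ell_s(w):=-\ip{Bw}{D_s},\qquad
P_{s+1}:=\{w\in P_s:\ell_s(w)\le\ell_s(\pi_s)\}.
\]
The convex function $\hat\ell:=\max_{s\le n}\ell_s$ maps $\simplex$ into $[-M,M]$,
and $\hat\ell(\pi_s)=\ell_s(\pi_s)=\dn{B\pi_s}$. So these steps form a run of the
center-of-gravity method on $\hat\ell$. For a convex function with values in
$[-M,M]$ on a convex body of dimension $K-1$, the best of $n$ such queries is
within $2M(1-1/e)^{n/(K-1)}$ of the minimum \citep[Theorem~2.1]{bubeck}. (If some
$\ell_s$ is constant on $\simplex$, then $\pi_s$ is itself a minimizer.) Since
$(1-1/e)^3<1/e$, this error is at most $\delta/16$. Publish the best query as
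$\bar\pi$.

Linear programming duality gives a probability vector $\mu$ with
$\min_{\simplex}\hat\ell=\min_i\sum_s\mu_s\ell_s(e_i)$. Publish
$\bar D:=\sum_s\mu_sD_s$. Then $\dn{B\bar\pi}+\max_i\ip{Be_i}{\bar D}\le\delta/16$,
and replacing $B$ by $A$ costs at most $2\xi$. This is Lemma~\ref{lem:block},
the only property of the tracker used in Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wait}]
At the current point $x$, take a matrix $\hat A$ whose columns are within
$\delta/32$ of those of $\gF(x)$ in the dual norm. All losses decrease, as shown
below, so by induction and \eqref{eq:basic} these columns have norm at most $2M$.
Run one block of the shorter tracker on $\hat A$, with $2M$ in place of $M$, and
output $w=\bar\pi$. Lemma~\ref{lem:block} and \eqref{eq:weak} bound the gap by
$\delta/8$.

Let $\hat c:=-\max_i\ip{\hat Ae_i}{\bar D}$. If $\hat c\le\epsilon/2$, stop; the
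residual is at most $\epsilon/2+\delta/16+\delta/32\le\epsilon$. Otherwise
$\ip{\nabla f_i(x)}{\bar D}\le-3\epsilon/8$ for all $i$. Moving to
$x+\frac\epsilon{4L}\bar D$ then lowers every loss by at least
$\epsilon^2/(16L)$. Hence at most $Q$ points are visited.

With exact gradients take $\hat A=\gF(x)$. With noise, use the median-of-means
device of \citet{ny}. Let $\varrho:=\delta/(96\zeta)$, and form
$G:=\lceil8\ln(KQ/\alpha)\rceil$ means of $1+\lceil4\sigma^2/\varrho^2\rceil$
samples each. For a given task, Chebyshev's inequality puts each mean within
Euclidean distance $\varrho$ of the gradient with probability at least $3/4$. By
Hoeffding's inequality, a strict majority are that close except with probability
$e^{-G/8}$. In that event some mean is within $2\varrho$ of a strict majority of
the means, and any such mean is within $3\varrho$ of the gradient. Use it as the
column of $\hat A$. A union bound over the tasks and the first $Q$ points
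completes the proof.
\end{proof}

\section{Proofs for the lower bound}\label{app:lower}

Symbols introduced in this appendix are local to it.

\subsection{A sign polytope containing a cube}

\begin{lemma}\label{lem:cube}
For all integers $m,b\ge1$ there is $\mathcal A\subseteq\{\pm1\}^{mb}$ with
$|\mathcal A|\le100\,m\,2^b$ whose convex hull contains
$\frac1{2\sqrt m}[-1,1]^{mb}$.
\end{lemma}

\begin{proof}
Let $R:=100m$, and draw $g_1,\dots,g_R$ independently and uniformly from
$\{\pm1\}^m$. Khintchine's inequality states that
$\E|\ip{g_1}y|\ge\|y\|_2/\sqrt2$ \citep{szarek}. Symmetrization and the one-sided
contraction inequality for the map $|\cdot|$ \citep[Chapters~4 and~6]{lt} give,
with independent uniform signs $\varepsilon_j$,
\[
\E\sup_{\|y\|_2=1}\Big(\E|\ip{g_1}y|-\frac1R\sum_j|\ip{g_j}y|\Big)
\le\frac2R\,\E\Big\|\sum_j\varepsilon_jg_j\Big\|_2\le2\sqrt{m/R}=\frac15 .
\]
Hence some realization satisfies $\frac1R\sum_j|\ip{g_j}y|\ge\|y\|_2/2$ for all
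$y$. Let $\mathcal A:=\{(s_1g_j,\dots,s_bg_j):j\le R,\ s\in\{\pm1\}^b\}$. For
$y=(y_1,\dots,y_b)\in\R^{mb}$,
\[
\max_{a\in\mathcal A}\ip ay=\max_j\sum_k|\ip{g_j}{y_k}|
\ge\frac12\sum_k\|y_k\|_2\ge\frac{\|y\|_1}{2\sqrt m}.
\]
The right-hand side is the support function of the stated cube.
\end{proof}

\subsection{The hard instances}

\paragraph{The chain.}
Fix a smooth nondecreasing $S:\R\to[0,1]$ that equals $0$ on $(-\infty,\frac12]$
and $1$ on $[1,\infty)$. Let $\Phi(s):=4+2\arctan s\in(0,8)$, so that $\Phi'\ge1$
on $[-1,1]$. Following \citet{carmon}, put $z_0:=1$ and
\[
H(z):=\sum_{k=1}^N\big[S(z_{k-1})\Phi(z_k)-S(-z_{k-1})\Phi(-z_k)\big],
\qquad z\in\R^N .
\]
Then $|H|\le8N$, and the first and second partial derivatives of $H$ are bounded
by an absolute constant. Moreover
\[
\partial_kH=S(z_{k-1})\Phi'(z_k)+S(-z_{k-1})\Phi'(-z_k)
+S'(z_k)\Phi(z_{k+1})+S'(-z_k)\Phi(-z_{k+1}),
\]
with the last two terms absent for $k=N$. This formula gives three facts.
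\begin{enumerate}[leftmargin=3em,itemsep=1pt]
\item[(H1)] $\partial_kH\ge0$ everywhere.
\item[(H2)] If $z_N=0$, then $\max_k\partial_kH(z)\ge1$. (Take the first $k$ with
$|z_k|<1$.)
\item[(H3)] If $z_k=0$ and $|z_{k-1}|\le\frac12$, then $\partial_kH(z)=0$.
\end{enumerate}

\paragraph{The marker.}
Let $\chi(s):=S(2|s|)$. This smooth function vanishes for $|s|\le\frac14$ and
equals $1$ for $|s|\ge\frac12$. For $y\in\R^N$ and
$\omega\in\Omega:=\{0,\frac\pi2,\pi,\frac{3\pi}2\}$ put
\[
\lambda_k(z):=\chi(z_k)\prod_{j>k}(1-\chi(z_j)),\qquad
G_\omega(z,y):=\sum_{k=1}^N\lambda_k(z)\sin\Big(\omega+\sum_{j\ne k}y_j\Big).
\]
Regard $G_\omega$ and its partial derivatives in $y$ as functions of
$(\chi(z_j))_j\in[0,1]^N$. They are affine in each argument, and bounded by $1$
because $\lambda_k\ge0$ and $\sum_k\lambda_k\le1$. Their first and second
derivatives in these arguments are therefore bounded by $2$ and $4$. By the chain
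rule, all first and second partial derivatives of $G_\omega$ are bounded by an
absolute constant $C_0\ge1$. Set $\nu:=1/(2C_0)$.

\paragraph{The tasks.}
Take $\mathcal A\subseteq\{\pm1\}^\ell$ from Lemma~\ref{lem:cube}, with
$\ell:=mb$, and a number $B\ge1$. For
$i=(\omega,\omega',a)\in\Omega^2\times\mathcal A$ and $v\in\R^\ell$ let
\[
\tilde f_i(z,y,v):=H(z)+\nu G_\omega(z,y)+B^2\sin\big(\omega'+\ip av/B\big).
\]
There is an absolute constant $C_1\ge1$ such that both $\tilde f_i$ and $H$ have
first partial derivatives bounded by $C_1B$, second partial derivatives bounded
by $C_1$, and oscillation at most $17N+2B^2$.

\paragraph{The norm.}
The hidden data are orthonormal vectors $\theta_1,\dots,\theta_N\in\R^D$ and signs
$\sigma\in\{\pm1\}^{N\times\ell}$. Put $\theta_0:=0$. Write
$x=(u,y,v)\in\R^D\times\R^N\times\R^\ell$ and
$Jx:=((\ip{\theta_k}u)_{k=1}^N,y,v)$. Let $\kappa:=1/(2C_1B\sqrt{2N+\ell})$. The
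primal unit ball is the convex hull of the Euclidean ball of radius $\kappa$ and
the \emph{atoms}
\[
\pm(\theta_l,\ e_k,\ \sigma_{kj}e_j),\qquad 0\le l\le N,\quad 1\le k\le N,\quad 1\le j\le\ell .
\]
For $g=(g^u,g^y,g^v)$, the dual norm is thus
\begin{equation}\label{eq:dual}
\dn g=\max\Big\{\kappa\|g\|_2,\ \max_{l,k,j}
\big|\ip{\theta_l}{g^u}+g^y_k+\sigma_{kj}g^v_j\big|\Big\}.
\end{equation}
Checking the generators of the ball gives $\|Jx\|_1\le3\pn x$. By duality,
$\dn{J^\top\xi}\le3\|\xi\|_\infty$.

\paragraph{Scaling.}
Set
\[
\rho:=\frac{8\epsilon}\nu,\qquad L':=\frac L{9C_1},\qquad
B:=\frac M{9C_1\rho},\qquad
N:=\Big\lfloor\frac{L\Delta}{306\,C_1\rho^2}\Big\rfloor,\qquad
f_i(x):=\frac{\rho^2}{L'}\,\tilde f_i\Big(\frac{L'}\rho Jx\Big).
\]
For small $c$, the conditions $\epsilon\le cM$ and $M^2\le2L\Delta$ ensure
$B\ge1$ and $N\ge2$. Write $z_k(x):=L'\ip{\theta_k}u/\rho$.

\begin{lemma}[Admissibility and nonstationarity]\label{lem:adm}
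For all hidden data, the $f_i$ satisfy Assumptions~\ref{as:smooth}--\ref{as:lb}
and $\dn{\nabla f_i}\le M$. If $z_N(x)=0$, then $\phi(x)>\epsilon$. The same holds
if every $\tilde f_i$ is replaced by $H$.
\end{lemma}

\begin{proof}
We have $\nabla f_i=\rho J^\top\nabla\tilde f_i$. Hence
$\dn{\nabla f_i}\le3C_1B\rho\le M$, and
\[
\dn{\nabla f_i(x)-\nabla f_i(x')}\le3C_1L'\|J(x-x')\|_1\le L\pn{x-x'} .
\]
The oscillation of $f_i$ is at most
$9C_1\rho^2(17N+2B^2)/L\le\Delta/2+4\Delta/9\le\Delta$.

Let $z_N(x)=0$, $w\in\simplex$ and $g:=\gF(x)w/\rho$. By (H2) and the choice of
$\nu$, some $l$ has $\ip{\theta_l}{g^u}\ge\frac12$. For fixed $(k,j)$, the linear
forms in \eqref{eq:dual} with indices $l$ and $0$ then differ by at least
$\frac12$. So $\dn g\ge\frac14$, and $\phi(x)\ge\rho/4>\epsilon$.
\end{proof}

For the next lemma assume $\delta\le\epsilon$ and $K\ge3200$, and choose
\[
m:=\Big\lfloor\min\Big\{\frac K{3200},\ \frac{M^2}{(72C_1\delta)^2}\Big\}\Big\rfloor,
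\qquad b:=\Big\lfloor\log_2\frac K{1600m}\Big\rfloor .
\]
For small $c$ we have $m\ge1$. Also $K/(1600m)\ge2\max\{1,K\delta^2/M^2\}$, so
$b\ge\max\{1,\log_2(K\delta^2/M^2)\}$. Hence $\ell=mb$ is at least an absolute
constant times $\underline n(\delta)$. There are $16|\mathcal A|\le K$ tasks; we
repeat some to obtain exactly $K$.

\begin{lemma}[Every sign of the current link matters]\label{lem:sign}
Let $1\le k<N$, and let $x$ satisfy $|z_k(x)|>\frac12$ and $z_l(x)=0$ for all
$l>k$. Let $w\in\simplex$ and $g:=\gF(x)w/\rho$. If $\sigma_{kj}g^v_j\ge0$ for
some $j$, then $\dn{\gF(x)w}-\phi(x)\ge2\delta$.
\end{lemma}

\begin{proof}
Near $z:=z(x)$, $\lambda_k$ equals $1$ and all other $\lambda_l$ vanish. So, for
angles $\vartheta$ and $\vartheta_a$ that depend on $x$,
\[
\nabla\tilde f_{(\omega,\omega',a)}
=\big(\nabla H(z),\ \ \nu\cos(\omega+\vartheta)(\mathbf1-e_k),\ \
B\cos(\omega'+\vartheta_a)\,a\big).
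\]
Let $P:=\max_l\partial_lH(z)$, which is at least $1$ by (H2). Since $g^y_k=0$ and
$\sigma_{kj}g^v_j\ge0$, formula \eqref{eq:dual} gives $\dn g\ge P$.

Over the four phases, each cosine takes a value at least $\frac12$ and a value at
most $-\frac12$. The tasks are indexed by a product set, so the convex hull of
the displayed gradients contains
\[
\{\nabla H(z)\}\times\big[-\tfrac\nu2,\tfrac\nu2\big](\mathbf1-e_k)
\times\tfrac B{4\sqrt m}[-1,1]^\ell .
\]
Put $\tau:=2\delta/\rho$. The choices of $\rho$ and $m$ give
$\tau\le\nu/4\le\frac18$ and $\tau\le B/(4\sqrt m)$. Hence some blend
$\hat g=\gF(x)\hat w/\rho$ has $\hat g^y=-2\tau(\mathbf1-e_k)$ and
$\hat g^v_{j'}=-\tau\sigma_{kj'}$ for every $j'$.

The number $\hat g^y_{k'}+\sigma_{k'j'}\hat g^v_{j'}$ equals $-\tau$ if $k'=k$,
and lies in $[-3\tau,-\tau]$ otherwise. By (H1),
$\ip{\theta_l}{\hat g^u}\in[0,P]$. Every linear form in \eqref{eq:dual} therefore
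lies in $[-3\tau,P-\tau]$ at $\hat g$. Also $\kappa\|\hat g\|_2\le\frac12$. Thus
$\dn{\hat g}\le P-\tau$, and the gap is at least $\rho\tau=2\delta$.
\end{proof}

\subsection{The resisting oracle and the proof of Theorem~\ref{thm:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We answer the queries of the first $T$ iterations, with $T$ specified below and
$D:=N+4T$. At any moment, the vectors $\theta_1,\dots,\theta_k$ and some of the
signs have been fixed. We call $k$ the \emph{level}; initially $k=0$ and no sign
is fixed. A \emph{completion} assigns the remaining signs arbitrarily, and extends
the orthonormal family by vectors orthogonal to the $\R^D$-component of every
query made so far. There are at most $4T$ queries, so completions exist.

\emph{Step 1: gradient queries.}
Suppose $x$ is queried at level $k$. If $k<N$ and $|z_k(x)|>\frac12$, fix
$\theta_{k+1}$ as in a completion, counting $x$ among the queries. We say that
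$x$ \emph{opens} level $k$. In either case, every index $l$ whose vector is still
unfixed has $z_l(x)=0$ and $|z_{l-1}(x)|\le\frac12$ in every completion. By (H3)
and $\chi'(0)=0$, the derivatives $\partial_{z_l}\tilde f_i$ vanish there. The
values and gradients at $x$ are thus the same for all completions, and we return
them. They do not depend on $\sigma$.

\emph{Step 2: oracle calls.}
A repeated query receives its earlier answer. For a new query $g$, minimize
$\ip g\cdot$ over the Euclidean ball of radius $\kappa$ and the atoms whose index
$l$ is at most the current level, allowing both values of each unfixed sign.
Return a minimizer. If it is an atom with an unfixed sign, fix that sign
accordingly. In any completion, an atom with a larger index $l$ has the same inner
product with $g$ as the corresponding atom with $l=0$. So the answer is valid in
every completion, and it fixes at most one sign.

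Each step only narrows the set of completions. Every completion, with any oracle
selection extending our answers, is therefore an instance of
$\mathcal F(K,L,\Delta,M)$ on which the method produces the transcript so far.

\emph{Step 3: the first term.}
Take every $\tilde f_i=H$, with $\ell=1$ and $T=N$. The level rises by at most one
per iteration, and $z_N(x_t)\ne0$ requires level $N$ before iteration $t$. Hence
$z_N(x_t)=0$ for all $t<N$. By Lemma~\ref{lem:adm}, $\phi(x_t)>\epsilon$ for these
$t$, and $N$ is at least a constant times $L\Delta/\epsilon^2$.

\emph{Step 4: the second term.}
Replacing $\epsilon$ by $\max\{\epsilon,\delta\}$, we may assume
$\delta\le\epsilon$. If $K<3200$, then $\underline n(\delta)=O(1)$ and Step~3
suffices. Otherwise use the full construction with $T:=\lceil(N-1)\ell/3\rceil$.

Suppose $z_N(x_t)\ne0$ for some $t<T$, and fix $k\in\{1,\dots,N-1\}$. Some earlier
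iterate $x$ opened level $k$. It satisfies the hypothesis of Lemma~\ref{lem:sign}.
Since $z_N(x)=0$, we have $x\ne x_t$. So there is an iteration $s<t$, no earlier
than the opening, with $x_s=x\ne x_{s+1}$.

We claim that all of $\sigma_{k1},\dots,\sigma_{k\ell}$ are fixed by the end of
iteration $s$. If $\sigma_{kj}$ were not, take a completion at that moment with
$\sigma_{kj}(\gF(x)w_s)^v_j\ge0$. On this instance the method outputs the same
$w_s$ and moves, although Lemma~\ref{lem:sign} gives $\gap_s\ge2\delta$. This
contradicts $\delta$-tracking.

Thus at least $(N-1)\ell$ signs are fixed before iteration $t$. But at most
$3t<(N-1)\ell$ oracle calls have been made by then, a contradiction. Hence
$z_N(x_t)=0$ and $\phi(x_t)>\epsilon$ for all $t<T$, and $T$ is at least a
constant times $L\Delta\,\underline n(\delta)/\epsilon^2$.

The larger of the bounds from Steps~3 and~4 is at least half their sum, which
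proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
Use Theorem~\ref{thm:main}(iii) with the shorter block length if
$\epsilon\le\delta$, and Proposition~\ref{prop:wait} otherwise. This gives
$O(L\Delta/\epsilon^2+L\Delta\,\overline n(\delta)/\max\{\epsilon,\delta\}^2)$
iterations. Theorem~\ref{thm:lower} gives the same expression with
$\underline n$ in place of $\overline n$.

For the average residual, let $T\ge L\Delta\,\underline n(\delta)/\delta^2$.
Theorem~\ref{thm:lower} with $\epsilon=\delta$ gives an instance with
$\frac1T\sum_{t<T}\psi_t\ge cL\Delta\,\underline n(\delta)/(\delta T)$. Since
$\underline n(\delta)\ge1$, the theorem also applies with
$\epsilon=\sqrt{cL\Delta/T}\le\delta$. It then gives an instance with
$\psi_t>\sqrt{cL\Delta/T}$ for all $t<T$. These are the two terms of
\eqref{eq:main}, again with $\underline n$ in place of $n$.

It remains to compare $\underline n$ and $\overline n$. If $K\ge(M/\delta)^3$,
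then $K\delta^2/M^2\ge K^{1/3}$, so
$\underline n(\delta)\ge\frac13M^2\ln K/\delta^2$. Otherwise
$\ln K\le3\ln(M/\delta)$, so
$\overline n(\delta)=O(\min\{K,M^2/\delta^2\}\ln(M/\delta))
=O(\underline n(\delta)\ln(M/\delta))$.
\end{proof}

\end{document}
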